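# Finite Termination and Sharp Iteration Bounds for a Non-Convex Lasso Working Set Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Working set algorithms solve a sparse regression problem on a few variables at a time. For non-convex regularizers, the FireWorks algorithm of Rakotomamonjy, Flamary, Gasso and Salmon also discards variables, and it is known to meet the optimality conditions in the limit. We show that, under the same assumptions, it terminates after $O(\Delta/(\gamma\tau^2))$ iterations. Here $\Delta$ is the initial objective value, $\gamma$ the constant of sufficient decrease and $\tau$ the selection margin. A small change in the line search accommodates inexact inner solvers. Without the sufficient decrease assumption, $O(\Delta/(\tau\varepsilon))$ passes over the features yield an $\varepsilon$-stationary point. Both bounds are dimension-free, and we prove that they are sharp up to absolute constants. For the usual penalties and inner solvers, we also prove that the whole sequence of iterates converges. Finally, we show that discarding variables can raise the number of iterations from linear to exponential in the dimension.

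## 1 Introduction

In high-dimensional regression, a small fraction of the features often suffices to predict the target. The Lasso (Tibshirani, 1996) selects them with an $\ell_1$ penalty, at the price of shrinking the large coefficients. Concave penalties such as SCAD (Fan and Li, 2001), the log sum penalty (Candès et al., 2008) and MCP (Zhang, 2010) reduce this bias.

The resulting problems are usually solved by coordinate descent (Breheny and Huang, 2011) or by proximal gradient descent (Gong et al., 2013). The standard worst-case analysis of these methods gives an $\varepsilon$-stationary point after order $\varepsilon^{-2}$ passes over all features. Working set methods try to make such passes rare. For convex problems they have quantitative guarantees (Johnson and Guestrin, 2015, 2018; Cheng and Wong, 2025). For non-convex problems, Zhao et al. (2018) obtain linear rates under sparse eigenvalue conditions that restore convexity along the iterations. Bertrand et al. (2022) prove convergence for general designs, provided that no feature ever leaves the working set.

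The closest result to ours is due to Rakotomamonjy et al. (2022), hereafter RFGS. Their algorithm, FireWorks, adapts the Blitz method of Johnson and Guestrin (2015) to concave penalties, allows any design, and prunes its working set. With an exact inner solver, its line search step $\alpha_k$ equals $1$ precisely when the current point is stationary. Theorem 1 of RFGS shows that $\alpha_k\to1$, assuming a sufficient decrease of the objective between outer iterations. It gives neither termination nor a rate.

In this work, we determine the worst-case number of iterations of FireWorks. Our contributions are as follows. (1) Under the assumptions of RFGS, $\alpha_k$ equals $1$ at all but an explicit number of iterations, whatever the accuracy of the inner solver (Theorem 1). (2) Without their decrease assumption, order $\varepsilon^{-1}$ passes over the features suffice (Theorem 2). (3) For MCP, SCAD and log sum, the iterates converge for any choice of the numbers of inner steps, linearly for the first two penalties (Theorem 3). (4) The bounds in (1) and (2) are sharp (Theorem 4), and no bound polynomial in the dimension alone exists (Theorem 5).

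**Notation.** The design matrix $X\in\mathbb R^{n\times d}$ has non-zero columns $x_1,\dots,x_d$, and $\operatorname{res}(w)=y-Xw$. Sets are written in calligraphic letters, and $\bar{\mathcal A}$ is the complement of $\mathcal A\subseteq\{1,\dots,d\}$. All weight vectors belong to $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

## 2 Least-squares regression with concave penalties

This section fixes the problem and the way we measure stationarity.

### 2.1 The problem and its stationary points

We study
$$
\min_{w\in\mathbb R^d} f(w)=\tfrac12\|y-Xw\|^2+\sum_{j=1}^d\rho(|w_j|),\tag{1}
$$
where $\rho$ is concave, non-decreasing and differentiable on $[0,\infty)$, with $\rho(0)=0$ and $\lambda=\rho'(0)>0$.

**Example 1.** MCP is given by $\rho'(t)=(\lambda-t/\theta)_+$, and SCAD by $\rho'(t)=\min\{\lambda,(\theta\lambda-t)_+/(\theta-1)\}$. Both are piecewise quadratic. The log sum penalty is $\rho(t)=\lambda\theta\log(1+t/\theta)$.

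The Fréchet subdifferential of $\rho(|\cdot|)$ is $\partial(t)=\{\operatorname{sign}(t)\rho'(|t|)\}$ for $t\ne0$, and $\partial(0)=[-\lambda,\lambda]$. We measure the violation of Fermat's condition by
$$
e_j(w)=\frac{\operatorname{dist}\big(x_j^\top\operatorname{res}(w),\partial(w_j)\big)}{\|x_j\|},\qquad e_{\mathcal A}(w)=\max_{j\in\mathcal A}e_j(w),\qquad e=e_{\{1,\dots,d\}},
$$
with $e_\emptyset=0$. A point is *$\varepsilon$-stationary* if $e(w)\le\varepsilon$, and *stationary* if $e(w)=0$. Since $\rho'$ is continuous, $e$ is lower semi-continuous.

## 3 The working set algorithm and its analysis

We first recall the objects on which FireWorks is built, and then count its iterations.

### 3.1 Restricted problems and slabs

The problem restricted to $\mathcal A$ is (1) with the constraint $\operatorname{supp}(w)\subseteq\mathcal A$. A solver for it is *exact* if its output satisfies $e_{\mathcal A}(w)=0$. Define
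$$
h_j(s)=\frac{|x_j^\top s|-\lambda}{\|x_j\|},\qquad \mathcal C_{\mathcal A}=\{s\in\mathbb R^n: h_j(s)\le0\ \text{ for all } j\in\mathcal A\},
$$
and let $\mathcal C=\mathcal C_{\{1,\dots,d\}}$. Each $h_j$ is convex and $1$-Lipschitz. Inside the slab $\{h_j\le0\}$, the distance to its boundary is $-h_j$. If $w_j=0$, then $e_j(w)=h_j(\operatorname{res}(w))_+$.

### 3.2 The feasible residual algorithm

> **Algorithm 1 (FireWorks).** *Input:* $w_0$, a set $\mathcal A_1\supseteq\operatorname{supp}(w_0)$, a point $s_1\in\mathcal C$, margins $\tau_k>0$.
>
> For $k=1,2,\dots$
> 1. Run the inner solver on $\mathcal A_k$ from $w_{k-1}$. Call its output $w_k$, and set $r_k=\operatorname{res}(w_k)$.
> 2. $\alpha_k=\max\{\alpha\in[0,1]:\alpha r_k+(1-\alpha)s_k\in\mathcal C_{\bar{\mathcal A}_k}\}$.
> 3. $s_{k+1}=\alpha_kr_k+(1-\alpha_k)s_k$.
> 4. $\mathcal A_{k+1}=\operatorname{supp}(w_k)\cup\{j:h_j(s_{k+1})\ge-\tau_k\}$.

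Step 4 ensures that $s_k\in\mathcal C_{\bar{\mathcal A}_k}$, so Step 2 is well defined. Steps 2–4 cost one pass over the features. We call iteration $k$ *blocked* if $\alpha_k<1$.

**Relation with the original algorithm.** RFGS use $\mathcal C$ in Step 2, where we use $\mathcal C_{\bar{\mathcal A}_k}$. For an exact solver the two algorithms coincide. Indeed, $r_k\in\mathcal C_{\mathcal A_k}$ because $0\le\rho'\le\lambda$, and $s_k\in\mathcal C$ by induction, so the slabs of $\mathcal A_k$ contain the whole segment $[s_k,r_k]$. For an inexact solver the difference matters.

**Example 2.** Take SCAD with $\lambda=1$, $X=I_2$, $y=(2,3/2)$, $s_1=0$, $\mathcal A_1=\{1\}$ and $\tau_k=1/8$. Let the solver return $w_k=(1-\xi_k,0)$ with $\xi_k=8^{1-k}$. Its errors $\xi_k$ are summable, and
$$
f(w_k)-f(w_{k+1})=\tfrac12(\xi_k^2-\xi_{k+1}^2)\ge\tfrac12\|w_{k+1}-w_k\|^2 .
$$
A line search over $\mathcal C$ gives $s_2=(1,3/4)$, and then $\alpha_k=0$ for all $k\ge2$. The second feature never enters, and the limit $(1,0)$ is not stationary. The inexact analysis of RFGS thus depends on their additional hypothesis that $s_k$ lies strictly inside the violated slab. We do not need this hypothesis.

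### 3.3 Termination and rates

Throughout this subsection, $\tau_k\ge\tau>0$. We write $\Delta=f(w_0)$ and $D=\|r_1-s_1\|$. If $s_1=0$ and $f(w_1)\le\Delta$, then $D\le\sqrt{2\Delta}$. We begin with the meaning of a blocked iteration.

**Proposition 1.** *If iteration $k$ is not blocked, then $s_{k+1}=r_k$ and $e(w_k)=e_{\mathcal A_k}(w_k)$. If it is blocked, some $j\notin\mathcal A_k$ satisfies $h_j(r_k)>0$ and $h_j(s_{k+1})=0$, and this $j$ belongs to $\mathcal A_{k+1}$.*

*Proof.* If $\alpha_k=1$, then $e_j(w_k)=h_j(r_k)_+=0$ for every $j\notin\mathcal A_k$. Suppose that $\alpha_k<1$. The slabs of $\bar{\mathcal A}_k$ that contain $r_k$ contain all of $[s_k,r_k]$. If all the other slabs of $\bar{\mathcal A}_k$ had $h_j(s_{k+1})<0$, then $\alpha_k$ could be increased. ∎

The next lemma is the basis of all our upper bounds. The point $s_k$ follows $r_k$ and travels at least $\tau$ at each blocked iteration, so the residual must travel about as far. Margin arguments of this kind justify the neighbor lists of Verlet (1967) and the skipped updates of Johnson and Guestrin (2017).

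**Lemma 1.** *Let $\mathcal B$ be the set of blocked iterations in $\{2,\dots,K\}$. For any inner solver,*
$$
\sum_{k\in\mathcal B}\tau_{k-1}\le D+\sum_{k\in\mathcal B}\|r_k-r_{k-1}\|.
$$

*Proof.* Let $D_k=\|r_k-s_{k+1}\|$, so that $D_1\le D$. For $k\in\mathcal B$, take $j$ from Proposition 1. Since $j\notin\mathcal A_k$, we have $h_j(s_k)<-\tau_{k-1}$, while $h_j(s_{k+1})=0$. Hence $\|s_{k+1}-s_k\|>\tau_{k-1}$. As $s_{k+1}$ lies on $[s_k,r_k]$,
$$
D_k=\|r_k-s_k\|-\|s_{k+1}-s_k\|\le D_{k-1}+\|r_k-r_{k-1}\|-\tau_{k-1}.
$$
If $k$ is not blocked, then $D_k=0\le D_{k-1}$. Summing over $k$ and using $D_K\ge0$ gives the result. ∎

The assumption of RFGS is that, for some $\underline\gamma>0$,
$$
f(w_{k-1})-f(w_k)\ge\underline\gamma\,\|w_k-w_{k-1}\|^2\qquad(k\ge2).\tag{2}
$$
It implies the following condition with $q=2$ and $\gamma=\underline\gamma/\|X\|^2$:
$$
f(w_{k-1})-f(w_k)\ge\gamma\,\|r_k-r_{k-1}\|^q\qquad(k\ge2).\tag{3}
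$$

**Theorem 1.** *Suppose that (3) holds for some $\gamma>0$ and $q\ge1$. Then the number $N$ of blocked iterations in the entire run satisfies*
$$
N\le1+\frac{qD}{\tau}+\frac{f(w_1)}{\gamma\,\tau^q}.
$$
*At every other iteration, $\alpha_k=1$ and $e(w_k)=e_{\mathcal A_k}(w_k)$. In particular, with an exact inner solver, one of $w_1,\dots,w_{N+1}$ is stationary for the full problem.*

*Proof.* For $u\ge0$ we have $qu\le u^q+q-1$. We apply this to $u=\|r_k-r_{k-1}\|/\tau$ in Lemma 1, and use (3) and $f\ge0$:
$$
q|\mathcal B|\le\frac{qD}\tau+\frac{f(w_1)}{\gamma\tau^q}+(q-1)|\mathcal B|.
$$
This bounds $|\mathcal B|$ for every $K$, and the first iteration adds at most one. Proposition 1 gives the remaining claims. ∎

The bound does not involve the inner accuracy. If the inner tolerance is $\varepsilon$, the full problem is solved to tolerance $\varepsilon$ within $N+1$ iterations. If the tolerances tend to zero, summably or not, then $e(w_k)\to0$.

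**Inexact inner solvers.** Condition (2) concerns complete runs of the inner solver. Standard solvers guarantee less. Each of their steps $u\to u^+$ on a working set $\mathcal A$ satisfies the conditions of Attouch et al. (2013),
$$
f(u)-f(u^+)\ge a\|u^+-u\|^2,\qquad e_{\mathcal A}(u^+)\le b\|u^+-u\|,\tag{4}
$$
with fixed $a,b>0$. This holds for a monotone proximal gradient step with step sizes bounded above and below. It also holds for a cycle of coordinate descent whose one-dimensional problems are strongly convex. Summing (4) over $T$ steps only gives (2) with $\underline\gamma=a/T$, so we now dispense with (2).

We also use the following *thresholded coordinate solver*, which linearizes the penalty as in Zou and Li (2008). As long as some $j\in\mathcal A$ has $e_j(w)>\varepsilon$, pick such a $j$, and let $g$ be the point of $\partial(w_j)$ nearest to $x_j^\top\operatorname{res}(w)$. Add $(x_j^\top\operatorname{res}(w)-g)/\|x_j\|^2$ to $w_j$, but stop at zero if a non-zero $w_j$ would change sign.

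**Theorem 2.** *Let $\varepsilon>0$, and let $K$ be the first iteration that is not blocked. In both cases below, $w_K$ is $\varepsilon$-stationary.*

*(i) With the thresholded coordinate solver,*
$$
K\le2+\frac D\tau+\frac{2\Delta}{\tau\varepsilon},
$$
*and the total number of coordinate updates is at most $|\operatorname{supp}(w_0)|+4\Delta/\varepsilon^2$.*

*(ii) Suppose that the solver satisfies (4) and stops after the first step that reaches $e_{\mathcal A_k}\le\varepsilon$. If $\varepsilon\le b\tau/(2\|X\|)$, then*
$$
K\le2+\frac{2D}\tau+\frac{2b\|X\|\Delta}{a\,\tau\varepsilon}.
$$

The proof is in Section A.1. The cost of order $\varepsilon^{-2}$ is thus confined to the working sets, and only order $\varepsilon^{-1}$ full passes are needed. Part (i) holds for every design and every penalty of Section 2.

For a fixed problem with a usual penalty, the dependence on the accuracy disappears altogether.

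**Theorem 3.** *Let $\rho$ be MCP, SCAD or log sum. Suppose that each call to the inner solver makes any finite, positive number of steps satisfying (4). Let $u_0=w_0,u_1,u_2,\dots$ list all inner iterates in order.*

*(i) There is a finite $L$, depending only on $X,y,\rho,\Delta,a,b$, such that $\sum_t\|u_t-u_{t-1}\|\le L$. At most $1+(D+\|X\|L)/\tau$ iterations are blocked, and $u_t$ converges to a stationary point $w^\star$ of (1).*

*(ii) For MCP and SCAD, $\|u_t-w^\star\|=O(\nu^t)$ for some $\nu<1$.*

*(iii) If $\tau_k=\tau$, then for all large $k$,*
$$
\mathcal A_k\subseteq\operatorname{supp}(w^\star)\cup\{j:h_j(\operatorname{res}(w^\star))\ge-\tau\}.
$$

The proof, in Section A.2, combines Lemma 1 with the length estimates of Kurdyka (1998) and Attouch et al. (2013). It uses a global form of the Łojasiewicz inequality with exponent $1/2$ that Li and Pong (2018) proved locally for MCP and SCAD. We assume neither boundedness of the iterates nor non-degeneracy of the limit.

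Apart from Theorem 3(iii), these results and their proofs are unchanged if extra features are added in Step 4. Taking all features shows that the linear rate of Jiao et al. (2021) for coordinate descent holds without their assumption that an accumulation point exists, which they asked how to remove.

## 4 Worst-case instances

**Set-up.** We now show that the bounds above cannot be improved. All instances use MCP with $\lambda=1$ and $\theta=2$, and columns of unit norm. The features form $p$ blocks of $m$ features each. Algorithm 1 runs with $w_0=0$, $s_1=0$ and $\tau_k=\tau=1/20$, and $\mathcal A_1$ consists of the first feature of each block. The initial value is $\Delta=2p$.

Within a block, the objective is a perturbation of the quadratic form of Motzkin and Straus (1965) for a path. One weight slides along the path, and its later positions stay hidden until it comes close. This is in the spirit of the chain constructions of Carmon et al. (2020).

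**Sharpness of the bounds.** The first family is hard for every inner solver.

**Theorem 4.** *Let $p\ge1$, $m\ge3$ and $\delta=1/(1000m)$. There is an instance with the following properties.*

*(i) Let $0\le\varepsilon\le\delta/3$. For any inner solver that ensures $e_{\mathcal A_k}(w_k)\le\varepsilon$, the first $\lceil pm/3\rceil$ iterations are blocked and satisfy $e(w_k)>\varepsilon$.*

*(ii) For any exact inner solver, (2) holds with $\underline\gamma=\delta/64$, and (3) holds with $q=2$ and $\gamma=\delta/64$.*

For $\varepsilon=\delta/3$ and $\gamma=\delta/64$, both $\Delta/(\tau\varepsilon)$ and $\Delta/(\gamma\tau^2)$ are fixed multiples of $pm$. The integer $p$ sets $\Delta/\tau^2$, the integer $m$ sets $\tau/\varepsilon$ and $1/\gamma$, and rescaling $(y,\lambda)$ sets $\tau$. Hence Theorem 1 with $q=2$ and Theorem 2(i) are sharp in all their parameters jointly, up to absolute constants. This holds whenever $\tau^2/\Delta$ and $\gamma$, respectively $\tau^2/\Delta$ and $\varepsilon/\tau$, are below an absolute constant.

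On convex problems, the gap recursion of Johnson and Guestrin (2015) gives order $\tau^{-2/3}$ iterations. Non-convexity therefore changes the exponent from $2/3$ to $2$.

**The cost of pruning.** If no feature is ever removed, Proposition 1 shows that at most $d$ iterations are blocked. With pruning, even global minimization of the restricted problems gives no polynomial bound.

**Theorem 5.** *Let the inner solver return a global minimizer of the restricted problem, with the fewest non-zero weights in case of ties. For every $p\ge1$, there is an instance with $d=7p$ on which the first $3\cdot2^{p}$ iterations are blocked.*

Exponential examples are known for discrete local search (Schäffer and Yannakakis, 1991) and for Wolfe's minimum norm point method (De Loera et al., 2018). Ours uses the same principle of recursive doubling. Both theorems are proved in Sections A.3–A.5.

## 5 Conclusion

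The number of blocked iterations of FireWorks is controlled by the distance that the residual travels. This turns the asymptotic guarantee of RFGS into finite termination with a sharp bound, and it covers the inner solvers used in practice. Our bounds count outer iterations and do not control the size of the intermediate working sets, which grows with $\tau$. The constant $L$ of Theorem 3 is not explicit, and the lower bounds use a margin proportional to $\lambda$.

## References

- H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
- Q. Bertrand, Q. Klopfenstein, P.-A. Bannier, G. Gidel, M. Massias. Beyond L1: faster and better sparse models with skglm. *NeurIPS*, 2022.
- P. Breheny, J. Huang. Coordinate descent algorithms for nonconvex penalized regression. *Ann. Appl. Stat.* 5, 2011.
- E. Candès, M. Wakin, S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* 14, 2008.
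- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- S.-W. Cheng, M. T. Wong. A dynamic working set method for compressed sensing. arXiv:2505.09370, 2025.
- J. De Loera, J. Haddock, L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *STOC*, 2018.
- J. Fan, R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA* 96, 2001.
- P. Gong, C. Zhang, Z. Lu, J. Huang, J. Ye. A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems. *ICML*, 2013.
- Y. Jiao, D. Li, M. Liu, X. Lu. Coordinate descent for MCP/SCAD penalized least squares converges linearly. arXiv:2109.08850, 2021.
- T. Johnson, C. Guestrin. Blitz: a principled meta-algorithm for scaling sparse optimization. *ICML*, 2015.
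- T. Johnson, C. Guestrin. StingyCD: safely avoiding wasteful updates in coordinate descent. *ICML*, 2017.
- T. Johnson, C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
- G. Li, T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18, 2018.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
- A. Rakotomamonjy, R. Flamary, G. Gasso, J. Salmon. Convergent working set algorithm for Lasso with non-convex sparse regularizers. *AISTATS*, 2022. arXiv:2006.13533.
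- A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.
- R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58, 1996.
- L. Verlet. Computer "experiments" on classical fluids I. *Phys. Rev.* 159, 1967.
- C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 2010.
- T. Zhao, H. Liu, T. Zhang. Pathwise coordinate optimization for sparse learning: algorithm and theory. *Ann. Statist.* 46, 2018.
- H. Zou, R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* 36, 2008.

## A Supplementary material

### A.1 Proof of Theorem 2

In both cases, the stationarity claim follows from Proposition 1.

(i) Consider an update that adds $\zeta$ to $w_j$, and write $e_j=e_j(w)>\varepsilon$. The residual moves by $\mu=|\zeta|\|x_j\|\le e_j$, with equality unless the update is stopped at zero. Since $w_j$ does not cross zero, concavity gives $\rho(|w_j+\zeta|)\le\rho(|w_j|)+g\zeta$. This includes the case $w_j=0$, where $g=\lambda\operatorname{sign}(\zeta)$. Hence $f$ decreases by at least
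$$
\zeta\big(x_j^\top\operatorname{res}(w)-g\big)-\tfrac12\mu^2=\mu e_j-\tfrac12\mu^2\ge\tfrac12\mu e_j\ge\tfrac12\mu\varepsilon .
$$
A full update decreases $f$ by at least $\varepsilon^2/2$, so there are at most $2\Delta/\varepsilon^2$ of them. A stopped update removes an index from the support, and only full updates add one. This bounds the number of updates, and shows that each call ends. By the triangle inequality, (3) holds with $q=1$ and $\gamma=\varepsilon/2$. Theorem 1 and $K\le N+1$ give the bound on $K$.

(ii) A step of length $\mu>\varepsilon/b$ decreases $f$ by at least $a\mu\varepsilon/b$. Any other step reaches $e_{\mathcal A_k}\le\varepsilon$, and is the last of its call. So each call ends, and
$$
\|r_k-r_{k-1}\|\le\frac{b\|X\|}{a\varepsilon}\big(f(w_{k-1})-f(w_k)\big)+\frac{\|X\|\varepsilon}{b}.
$$
The last term is at most $\tau/2$. Lemma 1 then gives $|\mathcal B|\tau/2\le D+b\|X\|\Delta/(a\varepsilon)$ for every horizon, and the claim follows. ∎

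### A.2 Proof of Theorem 3

**Lemma 2.** *For MCP, SCAD or log sum, there are a finite set $\mathcal V\subset\mathbb R$, a constant $C$ and an exponent $\beta\in[1/2,1)$ such that*
$$
\operatorname{dist}(f(w),\mathcal V)^\beta\le C\,e_{\operatorname{supp}(w)}(w)\qquad\text{whenever } f(w)\le\Delta .
$$
*For MCP and SCAD one can take $\beta=1/2$.*

*Proof.* Put $0$ and $f(0)$ in $\mathcal V$, which settles the case $w=0$. Let $w$ have support $\mathcal S\neq\emptyset$. For each $j\in\mathcal S$, fix the sign of $w_j$ and, for MCP and SCAD, a quadratic piece of $\rho$ containing $|w_j|$. The resulting formula for $f$ defines a smooth function $P$ of the coordinates in $\mathcal S$, with
$$
P(w_{\mathcal S})=f(w),\qquad|\partial_jP(w_{\mathcal S})|=\|x_j\|\,e_j(w).
$$
Only finitely many functions $P$ arise, so we can treat them one at a time.

For MCP and SCAD, $P$ is a quadratic polynomial. Let $H$ be its Hessian, with pseudo-inverse $H^+$. If $P$ has a critical point $\bar u$ anywhere in $\mathbb R^{\mathcal S}$, then
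$$
P(u)-P(\bar u)=\tfrac12\nabla P(u)^\top H^+\nabla P(u),
$$
and we put $P(\bar u)$ in $\mathcal V$. Otherwise the range of $\nabla P$ is an affine subspace that misses $0$. Then $\|\nabla P\|$ is bounded away from zero, while $\operatorname{dist}(f(w),\mathcal V)\le\Delta$. In both cases the inequality holds with $\beta=1/2$.

For log sum, $P$ is real analytic near the compact set of points of the closed orthant where $P\le\Delta$. By the inequality of Łojasiewicz (1963), each such point $\bar u$ has a neighborhood on which $|P-P(\bar u)|^{\beta}\le C\|\nabla P\|$, for some $C$ and some $\beta\in[1/2,1)$. Shrink these neighborhoods so that $|P-P(\bar u)|\le1$, and extract a finite cover. Put the values at the centers in $\mathcal V$, and take the largest exponent and constant over all covers. ∎

We turn to the theorem. Let $F_t=f(u_t)$ and $\mu_t=\|u_t-u_{t-1}\|$. The support of $u_t$ lies in the working set on which $u_t$ was computed. So (4) and Lemma 2 give, for $t\ge1$,
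$$
F_{t-1}-F_t\ge a\mu_t^2,\qquad\operatorname{dist}(F_t,\mathcal V)^\beta\le Cb\,\mu_t.\tag{5}
$$

(i) For $v\in[F_t,F_t+a\mu_t^2]$, the bound $a\mu_t^2\le\Delta$ yields
$$
\operatorname{dist}(v,\mathcal V)^\beta\le Cb\mu_t+(a\mu_t^2)^\beta\le C'\mu_t,\qquad C'=Cb+\sqrt a\,\Delta^{\beta-1/2}.
$$
The integral of $\operatorname{dist}(v,\mathcal V)^{-\beta}$ over $[F_t,F_{t-1}]$ is therefore at least $a\mu_t/C'$. Summing over $t$,
$$
\sum_t\mu_t\le L:=\frac{C'}a\int_0^\Delta\operatorname{dist}(v,\mathcal V)^{-\beta}\,dv .
$$
This integral is finite because $\mathcal V$ is finite and $\beta<1$. Thus $u_t$ has a limit $w^\star$, and Lemma 1 bounds the number of blocked iterations. For large $k$, Proposition 1 gives $e(w_k)=e_{\mathcal A_k}(w_k)$, which tends to zero by (4). Lower semi-continuity gives $e(w^\star)=0$.

(ii) By (5), $F_t$ decreases to some $F^\star\in\mathcal V$. For large $t$,
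$$
F_t-F^\star=\operatorname{dist}(F_t,\mathcal V)\le C^2b^2\mu_t^2\le\frac{C^2b^2}{a}(F_{t-1}-F_t).
$$
So $F_t-F^\star$ decays geometrically. The same then holds for $\mu_t\le\sqrt{(F_{t-1}-F^\star)/a}$, and for $\|u_t-w^\star\|\le\sum_{i>t}\mu_i$.

(iii) Let $w_j^\star=0$ and $h_j(\operatorname{res}(w^\star))<-\tau$. If $w_{k,j}\ne0$ along a subsequence, then $\rho'(|w_{k,j}|)\to\lambda$, so $e_j(w_k)>\tau$ eventually along it. This contradicts $e(w_k)\to0$. Moreover $h_j(s_{k+1})=h_j(r_k)<-\tau$ for large $k$. Hence $j\notin\mathcal A_{k+1}$ for large $k$. ∎

### A.3 The block construction

Index the features by pairs $(\ell,i)$, with *block* $\ell\le p$ and *position* $i\le m$. An instance is specified by:

- a vector $v\in[0.79,0.8]^{d}$;
- a symmetric non-negative matrix $J$ that vanishes within each block and has row sums at most $10^{-3}$.

Let $Q$ be block diagonal, with entries
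$$
Q_{(\ell,i),(\ell,i')}=\begin{cases}1/2&\text{if }|i-i'|\le1,\\ v_{\ell,i}\,v_{\ell,i'}\in[0.6241,\,0.64]&\text{otherwise,}\end{cases}
$$
and let $G=\frac12I+Q+J$. Let $W\in\mathbb R^{p\times d}$ have its $\ell$-th row equal to $v$ on block $\ell$, and to zero elsewhere.

The matrix $G-W^\top W$ has diagonal entries at least $0.36$. In each row, its off-diagonal entries have absolute values summing to at most $2(0.14)+0.001$. It is therefore positive definite, and we can set
$$
X=\begin{pmatrix}W\\(G-W^\top W)^{1/2}\end{pmatrix},\qquad y=\begin{pmatrix}2\cdot\mathbf 1_p\\0\end{pmatrix}.
$$
Then $X^\top X=G$ is positive definite with unit diagonal, $X^\top y=2v$, and $f(0)=2p$. Since $\rho(t)=t-t^2/4$ on $[0,2]$,
$$
f(w)=2p-(2v-\mathbf 1)^\top w+\tfrac12w^\top(Q+J)w\qquad\text{for } w\in[0,2]^d.\tag{6}
$$

For any $w$, define $c=2v-Jw$ and $z=c-Qw=X^\top\operatorname{res}(w)+w/2$. Then
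$$
e_j(w)=\begin{cases}\big|z_j-\operatorname{sign}(w_j)\max(1,|w_j|/2)\big|&\text{if }w_j\ne0,\\(|z_j|-1)_+&\text{if }w_j=0.\end{cases}\tag{7}
$$

A working set is *narrow* if it meets each block in one, two or three consecutive positions. A vector is *pure* if it has exactly one non-zero weight in each block. We then write $\pi=(\pi_1,\dots,\pi_p)$ for the occupied positions.

**Lemma 3.** *Let $\mathcal A$ be narrow, $\operatorname{supp}(w)\subseteq\mathcal A$ and $e_{\mathcal A}(w)\le\varepsilon\le10^{-3}$.*

*(a) We have $w\ge0$, and the weights of each block have a sum in $(0,1.21]$. Moreover $z_j\le1+\varepsilon$ on $\mathcal A$, and $z_j\ge1-\varepsilon$ on $\operatorname{supp}(w)$.*

*(b) If a block has a single non-zero weight, this weight is at least $1.15$.*

*(c) If $w$ is pure, then $0<x_j^\top\operatorname{res}(w)\le1.025$ for all $j$. The upper bound improves to $0.9$ for $j=(\ell,i)$ with $|i-\pi_\ell|\ge2$.*

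*Proof.* Let $M=\|w\|_\infty$. We first show that $M\le1.21$. Assume $M=|w_j|>0$, and let $j'\in\mathcal A$ lie in the block of $j$. On $\mathcal A$, rows $j$ and $j'$ of $Q$ differ in at most two entries, each time by at most $0.14$. Hence
$$
|z_j-z_{j'}|\le0.02+0.002M+0.28M .
$$
If $w_jw_{j'}<0$, then (7) gives $|z_j-z_{j'}|\ge M/2+1-2\varepsilon$, which is larger. So the non-zero weights of this block have the same sign. If they were negative, we would have $z_j\ge1.58+0.499M$, contrary to (7). They are thus positive, and $1-\varepsilon\le z_j\le1.6-0.499M$ gives $M\le1.21$.

It follows that all entries of $c$ are at least $1.578$. All entries of $z$ are then at least $1.578-3(0.64)(1.21)>-0.75$. By (7), no weight is negative, and the bounds on $z$ in (a) hold.

On a block with zero weights we would have $z_j\ge1.578$, which is impossible for $j\in\mathcal A$. If $j\in\operatorname{supp}(w)$ lies in a block of sum $t$, then $1-\varepsilon\le z_j\le1.6-t/2$, so $t\le1.21$. This proves (a). If $w_j=t$ is the only weight of its block, then $1+\varepsilon\ge z_j\ge1.578-t/2$, which proves (b).

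For (c), let $j$ lie in block $\ell$, whose weight is $t\in[1.15,1.21]$. Then $x_j^\top\operatorname{res}(w)=c_j-G_{j,(\ell,\pi_\ell)}\,t$, with $c_j\in[1.578,1.6]$. The entry of $G$ belongs to $[1/2,1]$, and it is at least $0.6241$ when the two positions differ by two or more. ∎

**Lemma 4.** *Suppose that for each $i\le k$, the set $\mathcal A_i$ is narrow, $w_i$ is pure and $e_{\mathcal A_i}(w_i)\le10^{-3}$. Let $\pi$ be the positions of $w_k$. Then, in block $\ell$, the set $\mathcal A_{k+1}$ contains $\pi_\ell$ and is contained in $\{\pi_\ell-1,\pi_\ell,\pi_\ell+1\}$. In particular, it is narrow.*

*Proof.* The point $s_k$ is a convex combination of $0,r_1,\dots,r_{k-1}$. By Lemma 3(c), $|x_j^\top s_k|\le1.025$ for all $j$. For $j\notin\mathcal A_k$ we also have $|x_j^\top s_k|\le0.95$. Since $\frac23(1.025)+\frac13(0.95)=1$, we get $\alpha_k\ge2/3$. A feature at distance two or more from the occupied position thus satisfies
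$$
|x_j^\top s_{k+1}|\le\tfrac23(0.9)+\tfrac13(1.025)<0.95,
$$
and is not selected. The support of $w_k$ is always kept. ∎

We will use one more identity. Let $w$ be pure and as in Lemma 3, with $\varepsilon=0$. If $j$ is occupied and $j'$ is adjacent to $j$ in its block, then $z_j=1$ and
$$
x_{j'}^\top\operatorname{res}(w)=z_{j'}=1+c_{j'}-c_j.\tag{8}
$$

### A.4 Proof of Theorem 4

Set $2v_{\ell,i}=1.58+\delta g_{\ell,i}$, where $g_{\ell,i}=i$ with two exceptions: $g_{\ell,m}=m+3$ for all $\ell$, and $g_{\ell,1}=3$ for $\ell\ge2$. The only non-zero entries of $J$ equal $2\delta$ and link $(\ell,m)$ with $(\ell+1,1)$. These choices meet the requirements of Section A.3.

Let $w$ and $\mathcal A$ be as in Lemma 3, with $\varepsilon\le\delta/3$. Call block $\ell$ *open* if $\ell=1$ or $w_{\ell-1,m}\ge1$. Call it *closed* if $\ell\ge2$ and $w_{\ell-1,m}=0$. Since $0\le w\le1.21$, the definition of $c$ gives
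$$
c_{\ell,i+1}-c_{\ell,i}\ge\delta\ \text{ for all } i<m\ \text{ (open block)},\qquad c_{\ell,1}-c_{\ell,2}=\delta\ \text{ (closed block)}.\tag{9}
$$

*Open blocks.* Let $i$ be the first occupied position of an open block, and suppose that $i<m$. The weights of the block lie in positions $i,i+1,i+2$. On these positions, row $(\ell,i+1)$ of $Q$ equals $1/2$, and row $(\ell,i)$ is at least $1/2$. Therefore
$$
z_{\ell,i+1}\ge z_{\ell,i}+\delta\ge1-\varepsilon+\delta>1+\varepsilon,\tag{10}
$$
so $(\ell,i+1)\notin\mathcal A$. An open block thus has a single non-zero weight, at the last position that $\mathcal A$ offers. If this position is $m$, the next block is open by Lemma 3(b). Otherwise the next block is closed.

*Closed blocks.* Suppose that $\mathcal A$ meets a closed block in $\{1\}$ or $\{1,2\}$. Then $z_{\ell,1}=z_{\ell,2}+\delta$, so $w_{\ell,2}>0$ would give $z_{\ell,1}>1+\varepsilon$. The block thus has a single non-zero weight, at position $1$.

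(i) We show by induction that $\mathcal A_k$ is narrow and that $w_k$ is pure, with positions of the form $(m,\dots,m,i,1,\dots,1)$. For $k=1$, all positions equal $1$ by Lemma 3. If all positions of $w_k$ equal $m$, then Lemma 4 and the rule for open blocks show that the same holds for $w_{k+1}$.

Otherwise, let $\ell$ be the first block of $w_k$ with $\pi_\ell<m$. We apply Lemma 4, and then the two rules to the blocks of $w_{k+1}$ in increasing order:

- The blocks before $\ell$ stay at $m$.
- Block $\ell$ stays in place or advances by one.
- Block $\ell+1$ stays at $1$, unless block $\ell$ has reached $m$, in which case it is at $1$ or $2$.
- Since $m\ge3$, all later blocks are closed and stay at $1$.

This completes the induction, and shows that $\sum_\ell\pi_\ell$ grows by at most $2$ per iteration.

For $k\le\lceil pm/3\rceil$ we have $p+2(k-1)<pm$, so some block has not reached $m$. The first such block is open. By (10), a feature outside $\mathcal A_k$ has $e_j(w_k)>\varepsilon$. This proves (i).

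(ii) Take $\varepsilon=0$. The rules above determine the positions of any stationary point of the problem restricted to $\mathcal A_{k+1}$. Its weights solve $z_j=1$ on the support. The matrix of this system is $\frac12I$ plus a principal submatrix of $J$, so it is invertible. The restricted problem is coercive and has only one stationary point. Hence $w_{k+1}$ is its global minimizer.

If all positions of $w_k$ equal $m$, then $w_{k+1}=w_k$. Otherwise, let $\ell$ be as above. By (8), (9) and Lemma 3(c), the only slab violated by $r_k$ is that of $(\ell,\pi_\ell+1)$. This feature belongs to $\mathcal A_{k+1}$ by Proposition 1. By (6) and (9), moving the weight of block $\ell$ onto it lowers $f$ by at least $1.15\,\delta$. So $f(w_k)-f(w_{k+1})\ge\delta$.

A block other than $\ell-1,\ell,\ell+1$ has the same occupied feature $j$ in $w_k$ and $w_{k+1}$, and $(Jw)_j=0$ for both vectors. Its weight is therefore $4v_j-2$ in both. It follows that $\|w_{k+1}-w_k\|_1\le6(1.21)<8$. This bounds both $\|w_{k+1}-w_k\|$ and $\|r_{k+1}-r_k\|$, which proves (ii). ∎

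### A.5 Proof of Theorem 5

*A discrete energy.* Let $m=7$, and call the positions $1,4,7$ *gates*. Give each position a *target*:
$$
(T(1),\dots,T(7))=(1,1,7,7,7,1,1).
$$
A neighbor of a gate is not a gate, and has the same target as that gate. Let $\kappa_\ell(i)=10$ if $i$ is a gate, and $\kappa_\ell(i)=10^{-\ell}$ otherwise. Define
$$
E(\pi)=(7-\pi_1)+\sum_{\ell=1}^{p-1}\kappa_\ell(\pi_\ell)\,\big|\pi_{\ell+1}-T(\pi_\ell)\big|.
$$
Then $E(1,\dots,1)=6$, and $E$ has two properties.

(P1) If $E(\pi)<10$ and $\pi_\ell$ is a gate with $\ell<p$, then $\pi_{\ell+1}=T(\pi_\ell)$.

(P2) If $\pi_1<7$, then moving some block by one position lowers $E$ by at least $4\cdot10^{-p}$.

The first is immediate. For the second, say that block $1$ is *pulled* toward $7$. Say that block $\ell\ge2$ is pulled toward $T(\pi_{\ell-1})$ if $\pi_{\ell-1}$ is not a gate and $\pi_\ell\ne T(\pi_{\ell-1})$. Move the last pulled block $\ell$ by one step in the direction of its pull, to a position $i$. The term of $E$ that pulls it drops by $10^{1-\ell}$.

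If $\ell<p$, one other term changes. If $i$ is not a gate, its new value is at most $6\cdot10^{-\ell}$. If $i$ is a gate, then $\pi_\ell$ is not a gate and $T(\pi_\ell)=T(i)$. Since block $\ell+1$ is not pulled, the new value is zero. This proves (P2).

*The instance.* For a small $\eta>0$, set $2v_{1,i}=1.6-1.2\,\eta\,(7-i)$, and $v_{\ell,i}=0.8$ for $\ell\ge2$. Let $J$ be symmetric and link only consecutive blocks, with
$$
J_{(\ell,i),(\ell+1,i')}=\eta\,\kappa_\ell(i)\,|i'-T(i)|.
$$
The requirements of Section A.3 hold once $\eta$ is small enough. Below, the constants in $O(\cdot)$ depend only on $p$.

*The iterates are pure.* Let $w$ be the output of the solver on a narrow set, and suppose that $w_j,w_{j'}>0$ in the same block. Transfer weight between $j$ and $j'$, keeping both non-negative and their sum fixed. By Lemma 3(a), formula (6) applies along this segment. The second derivative of $f$ there is $1-2Q_{jj'}\le0$.

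A concave function with an interior minimum is constant. So an endpoint of the segment is a minimizer with fewer non-zero weights, which is a contradiction. By Lemma 4 and induction, every $\mathcal A_k$ is narrow and every $w_k$ is pure. Moreover, each block moves by at most one position per iteration.

*The objective follows $E$.* Let $\pi$ be the positions of $w_k$, and $t_1,\dots,t_p$ its weights. The equations $z_j=1$ give $t_\ell=1.2+O(\eta)$. Since $t^2/4-0.6t=(t-1.2)^2/4-0.36$, formula (6) yields
$$
f(w_k)=1.64\,p+1.44\,\eta\,E(\pi)+O(\eta^2).
$$
Let $\pi'$ be obtained from $\pi$ by moving one block to an adjacent feature $j'$. Then (8) yields
$$
x_{j'}^\top r_k=1+1.2\,\eta\,\big(E(\pi)-E(\pi')\big)+O(\eta^2).
$$

The values $f(w_k)$ do not increase, because $\operatorname{supp}(w_k)\subseteq\mathcal A_{k+1}$. For small $\eta$, the first identity thus gives $E(\pi)\le6+O(\eta)<10$, so (P1) applies at every iteration. By the second identity and (P2), for small $\eta$, the point $w_k$ is not stationary as long as $\pi_1<7$. All these iterations are blocked, by Proposition 1.

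*Counting.* A *crossing* of block $\ell$ is an interval of iterations with $\pi_\ell=1$ at one end and $\pi_\ell=7$ at the other. At some iteration in between, $\pi_\ell=4$. If $\ell<p$, then (P1) places block $\ell+1$ at positions $1,7,1$ at these three iterations. So a crossing of block $\ell$ splits into two consecutive crossings of block $\ell+1$.

A crossing of block $p$ takes at least $6$ steps. A crossing of block $1$ therefore takes at least $6\cdot2^{p-1}$ steps. Since $\pi_1=1$ at iteration $1$, we have $\pi_1<7$ during the first $3\cdot2^p$ iterations. ∎
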